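\documentclass[runningheads,a4paper]{llncs}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\OPT}{\mathcal{OPT}}
\newcommand{\tmax}{t_{\max}}

\begin{document}

\mainmatter

\title{Approximating Scheduling with Capacity Constraints by One Pass of Exchanges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Scheduling with Capacity Constraints by Exchanges}
\institute{}

\maketitle

\begin{abstract}
An instance of Scheduling Machines with Capacity Constraints consists of $M$ jobs of non-negative lengths and $k$ identical machines, where machine $i$ accepts at most $m_i$ jobs and $M \leq \sum_i m_i$. The makespan is to be minimized. Zhang, Wang, Liu and Liu proved, by iteratively rounding a linear program, that the problem has a polynomial-time $3$-approximation algorithm. We give a short, elementary proof of this result with a different algorithm, which sorts the input and makes one pass of exchanges. The analysis consists of two averaging steps. It yields the better ratio $2$, which was already known by other methods.
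\end{abstract}

\section{Introduction}

In the Scheduling Machines with Capacity Constraints problem (SMCC), $M$ jobs must be distributed over $k$ identical machines so that machine $i$ receives at most $m_i$ of them. The goal is to minimize the makespan, that is, the largest total length of the jobs on one machine.

Without capacities, Graham's list scheduling \cite{Gra:66} has ratio $2$, because a least loaded machine has load at most the optimum and is given only one job at a time. For unrelated machines, Lenstra, Shmoys and Tardos \cite{Len:Shm:Tar:90} reached ratio $2$ by rounding a linear program, and Shmoys and Tardos \cite{Shm:Tar:93} extended this result to assignments with costs.

SMCC is also called $k_i$-partitioning. Dell'Amico, Iori, Martello and Monaci \cite{Del:06} gave lower bounds and heuristics for it. Zhang, Wang, Liu and Liu \cite{Zha:09} obtained a $3$-approximation algorithm, $IRA$. Their proof bounds the rank of a constraint matrix and shows that three kinds of rounding steps each keep a linear program feasible. Saha and Srinivasan \cite{Sah:Sri:10} obtained ratio $2$, even for unrelated machines. They note that this also follows from \cite{Shm:Tar:93}, and they include a short proof due to a referee. That proof starts from a fractional solution, shows by a rank count that an auxiliary polytope is integral, and decomposes the solution into its vertices. For identical machines, Kellerer and Kotov \cite{Kel:Kot:11} reached ratio $3/2$. Chen, Jansen, Luo and Zhang \cite{Che:16} gave an efficient polynomial-time approximation scheme, whose greedy Best-Fit subroutine exceeds the loads of a fractional schedule by at most the longest job.\footnote{The full texts of \cite{Che:16,Del:06,Kel:Kot:11} were not consulted for this note.}

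The closest technique that we know of is the local search of Buchem, Rohwedder, Vredeveld and Wiese \cite{Buc:20}. It repairs overloaded machines by exchanging jobs, which preserves the number of jobs on every machine. It also uses the fact that machines holding the shortest jobs cannot all be overloaded. Their exchanges are found by repeated graph searches, and a separate argument bounds their number. A fractional exchange appears in \cite{Zha:09} as well. We use exchanges, the comparison with the shortest jobs, and Graham's argument, and claim none of these as new.

Our contribution is an order of exchanges that makes the analysis immediate. We open the machines from the largest capacity to the smallest. A least loaded open machine can then afford one long job, and its shortest job is so short that the newest machine could afford a job of that length in \emph{every} position. So each position of the newest machine needs at most one exchange. The proof needs no linear program, matching, guess of the optimum or potential function, and it relies on no earlier result. It establishes the approximation theorem of \cite{Zha:09} for all instances of SMCC, with $2$ in place of $3$. It does so by replacing $IRA$, which we do not analyze.

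Section \ref{preliminary} fixes notation and normalizes the instance. Section \ref{techniques} proves the one lemma that we need. Section \ref{approximation} gives the algorithm and its ratio, and then shows that the same argument also covers the machine-by-machine bounds of \cite{Zha:09}.

\section{Preliminary}\label{preliminary}

The input consists of positive integers $m_1, \dots, m_k$ and non-negative integers $t_1, \dots, t_M$, where $1 \leq M \leq \sum_i m_i$. A schedule is \emph{feasible} if it assigns every job to one machine and at most $m_i$ jobs to machine $i$. The \emph{load} $\ell_i$ is the total length of the jobs on machine $i$. We write $\OPT$ for the least makespan of a feasible schedule and $\tmax$ for the largest job length. Clearly $\tmax \leq \OPT$.

Replace every $m_i$ by $\min\{m_i, M\}$. Then add dummy jobs of length zero until there are exactly $N = \sum_i m_i \leq kM$ jobs. These standard steps do not change $\OPT$, and now every feasible schedule puts exactly $m_i$ jobs on machine $i$. Number the machines and jobs so that
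\begin{equation}\label{order}
  m_1 \geq m_2 \geq \dots \geq m_k
  \qquad\mbox{and}\qquad
  t_1 \leq t_2 \leq \dots \leq t_N ,
\end{equation}
and let $N_i = m_1 + \dots + m_i$, with $N_0 = 0$.

\section{Techniques}\label{techniques}

We average first over the machines, and then over the jobs of one machine.

\begin{lemma}\label{averaging}
  Suppose that jobs $1, \dots, N_i$ are distributed over machines $1, \dots, i$, filling each to its capacity. Let $p$ be a least loaded one of these machines. Then $\ell_p \leq \OPT$, and a shortest job on $p$ has length at most $\OPT / m_i$.
\end{lemma}
\begin{proof}
  An optimal schedule puts $N_i$ jobs on machines $1, \dots, i$, and their total length is at most $i \cdot \OPT$. The $N_i$ shortest jobs have no greater total length, so $\ell_p \leq \OPT$. Machine $p$ holds $m_p \geq m_i$ jobs, so the shortest of them has length at most $\ell_p / m_p \leq \OPT / m_i$.
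  \qed
\end{proof}

\section{A $2$-approximation Algorithm}\label{approximation}

In round $i$, Algorithm \ref{exchange} fills machine $i$ with the shortest unscheduled jobs. It then trades these jobs away one by one, stopping early if $i$ is chosen as a least loaded machine. Ties are broken arbitrarily.

\begin{algorithm}
\caption{One Pass of Exchanges}\label{exchange}
\begin{algorithmic}[1]
\REQUIRE An SMCC instance, normalized as in Section \ref{preliminary}
\ENSURE A feasible schedule
\FOR {$i = 1, \dots, k$}
  \STATE Put jobs $N_{i-1}+1, \dots, N_i$ on machine $i$;
  \FOR {$j = N_{i-1}+1, \dots, N_i$}
    \STATE Let $p$ be a least loaded machine among $1, \dots, i$; \label{choose}
    \STATE If $p = i$, end round $i$; \label{stop}
    \STATE Otherwise exchange job $j$ with a shortest job on machine $p$; \label{swap}
  \ENDFOR
\ENDFOR
\RETURN the schedule without the dummy jobs;
\end{algorithmic}
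\end{algorithm}

\begin{theorem}\label{main}
  For every SMCC instance, Algorithm \ref{exchange} finds in polynomial time a feasible schedule of makespan at most $\OPT + \tmax \leq 2\,\OPT$. In particular, SMCC has a $3$-approximation algorithm.
\end{theorem}
\begin{proof}
  In round $i$, job $j$ stays on machine $i$ until its turn, so Line \ref{swap} is well defined. Exchanges preserve the number of jobs on each machine. Hence jobs $1, \dots, N_i$ fill machines $1, \dots, i$ throughout the inner loop. So Lemma \ref{averaging} applies at every execution of Line \ref{choose}, and the output is feasible. There are at most $N \leq kM$ inner iterations in total, so the running time is polynomial.

  Machine $i$ ends round $i$ with load at most $\OPT$. If the round ends at Line \ref{stop}, this is the first claim of the lemma. Otherwise all $m_i$ jobs of machine $i$ have been replaced, each by a job of length at most $\OPT / m_i$.

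  After its own round, a machine changes only when it is the machine $p$ of Line \ref{swap}. Just before such an exchange its load is at most $\OPT$, by the lemma. It receives one job, so just afterwards its load is at most $\OPT + \tmax$.
  \qed
\end{proof}

This completes the proof of the approximation theorem.

The analysis in \cite{Zha:09} gives one further piece of information: each machine exceeds its load in an optimal fractional schedule by at most $2\tmax$. The argument above covers this too. In the terminology of \cite{Zha:09}, $b = (b_1, \dots, b_k)$ is a \emph{feasible upper bounding vector} if there are reals $x_{ij} \geq 0$ such that
\begin{equation}\label{fractional}
  \sum_j x_{ij} t_j \leq b_i , \qquad
  \sum_j x_{ij} \leq m_i , \qquad
  \sum_i x_{ij} = 1
\end{equation}
for all machines $i$ and jobs $j$. The bound below is known \cite{Che:16,Sah:Sri:10,Shm:Tar:93}, and ordering machines by average job length is also used in \cite{Buc:20}.

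\begin{theorem}\label{vector}
  Given an SMCC instance and a rational feasible upper bounding vector $b$, one can find in polynomial time a feasible schedule with $\ell_i \leq b_i + \tmax$ for every $i$.
\end{theorem}
\begin{proof}
  Normalization keeps $b$ feasible, since $\sum_j x_{ij} \leq M$ and the dummy jobs can be spread fractionally over the unused capacity. Afterwards every capacity constraint in \eqref{fractional} is tight. Renumber the machines so that $b_1/m_1 \leq \dots \leq b_k/m_k$, and define $N_i$ for this order. Run Algorithm \ref{exchange}, choosing $p \leq i$ at Line \ref{choose} to minimize $\ell_p - b_p$.

  In round $i$, the numbers $z_j = x_{1j} + \dots + x_{ij}$ lie in $[0,1]$ and sum to $N_i$. As the lengths are sorted,
  \[
    \ell_1 + \dots + \ell_i = t_1 + \dots + t_{N_i}
    \leq \sum_j z_j t_j \leq b_1 + \dots + b_i .
  \]
  Thus $\ell_p \leq b_p$, and a shortest job on $p$ has length at most $b_p/m_p \leq b_i/m_i$. Use these two facts in place of Lemma \ref{averaging} in the proof of Theorem \ref{main}. Machine $i$ ends its round with load at most $b_i$, and every later exchange involving it leaves it with load at most $b_i + \tmax$.
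  \qed
\end{proof}

Let $c^*$ be the optimal fractional makespan, and take $b_i = c^*$ for all $i$. The order \eqref{order} and the original Line \ref{choose} already obey the rules in this proof. So the unmodified Algorithm \ref{exchange} has makespan at most $c^* + \tmax$, although it never computes $c^*$.

\section{Conclusion}

Sorting and one pass of exchanges approximate SMCC within a factor of $2$, which gives an elementary proof of the $3$-approximation result of \cite{Zha:09}. The argument needs each job to have the same length on all machines, so it does not replace the rounding methods of \cite{Sah:Sri:10,Shm:Tar:93} for unrelated machines. It would be interesting to know whether the ratio $3/2$ of \cite{Kel:Kot:11} has an equally short proof.

\end{document}
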